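\documentclass{article}
\usepackage{microtype}
\usepackage{booktabs}
\usepackage{hyperref}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{times}

\def\reals{{\mathbb R}}
\newcommand{\ftil}{\tilde{f}}
\newcommand{\fs}{f^{\star}}
\newcommand{\xbar}{\bar{\mathbf{x}}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\g{\mathbf{g}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\ba{\mathbf{a}}
\def\bc{\mathbf{c}}
\def\bq{\mathbf{q}}
\def\epsilon{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{A Polyak-Type Method with Optimal Deterministic\\ Oracle Complexity for Every Smoothness Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the first order oracle complexity of unconstrained convex
minimization under an arbitrary matrix smoothness bound $H$, when the optimal
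value and a bound $D$ on the distance to a minimizer are given. Up to absolute
constant factors in the error and in the number $T$ of oracle calls, the best
rate of a deterministic method is $D^2e_T(H)/T^2$. Here
$e_T(H)=\max_k(e^{-T}\lambda_1\cdots\lambda_k)^{1/k}$, and
$\lambda_1\geq\lambda_2\geq\cdots$ are the eigenvalues of $H$. One method, built
on the Polyak step and space dilation, attains this rate for all $H$ at once
without being told $H$, and it does the same for the corresponding non-smooth
classes. The rate contains those of Nesterov's method and of the center of gravity
method. It is never worse than $\tr(H)D^2/T^3$, with no continuity assumption on
second derivatives. Either input can be dropped, $D$ at a doubly logarithmic cost
and the optimal value at a logarithmic cost. Our bounds count oracle calls;
between calls the method solves an auxiliary convex program.
\end{abstract}

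\section{Introduction}

A first order method should not have to be told which kind of convex function it
is minimizing. Hazan and Kakade \cite{HK} showed that the step size of Polyak
\cite{polyak}, which uses only the optimal value, gives gradient descent its
standard rates in the Lipschitz, smooth and strongly convex regimes at the same
time. Universal methods \cite{lan,nesterov15} adapt to the degree of smoothness at
the accelerated rates.

Each of these regimes describes curvature by one number. Objectives in learning
tend to be sharply curved in a few directions and nearly flat in most others,
and the natural description of such a function is a matrix:
\begin{equation}\label{eq:intro}
f(\y)\leq f(\x)+\nabla f(\x)^\top(\y-\x)+\tfrac12(\y-\x)^\top H(\y-\x)\,.
\end{equation}
Every positive semidefinite $H$ then defines a regime of its own. Two classical
bounds apply to it. Nesterov's rate $\lambda_1D^2/T^2$ \cite{nesterov83} sees only
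the top eigenvalue, and the $O(d\log\frac1\epsilon)$ calls of the center of gravity
method \cite{NY} see only the dimension $d$. Preconditioning by $H$ does not help
in the worst case even when $H$ is known, since the squared $H$-distance to the
minimizer may be $\lambda_1D^2$. For quadratics, conjugate gradients profits from
the whole spectrum without knowing it \cite{AL}. We ask what the best rate under
\eqref{eq:intro} is for general convex functions, and whether one method attains it
for every $H$.

{\bf This work:} We answer both questions for deterministic methods that are given
the optimal value and a distance bound $D$. The best rate is Nesterov's, with the
norm of $H$ replaced by its $T$-th entropy number. A single method that knows
nothing about $H$ attains it (Theorem~\ref{thm:upper}), and no deterministic method
improves on it by more than constant factors even if it knows $H$
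(Theorem~\ref{thm:lower}). Both results extend to non-smooth functions.
Table~\ref{table:rates} lists some cases. For example, logistic regression with
bounded features is solved at rate $1/T^3$, and hinge loss minimization at rate
$1/T$, from values and subgradients of the objective alone and in any dimension.
As another example, let $f$ be a $\beta$-smooth convex function plus a
$G$-Lipschitz convex function that depends on only $k$ unknown directions. Then
\begin{equation}\label{eq:additive}
O\Big(k\log\big(2+GD/\epsilon\big)+\sqrt{\beta D^2/\epsilon}\Big)
\end{equation}
calls suffice, so the costs of cutting planes and of acceleration add.
Theorem~\ref{thm:adaptive} removes either one of the two inputs and treats strong
convexity. These are results on oracle complexity: our constants are large, and an
iteration costs much more than a gradient step.

\begin{table}[t]
\begin{center}
\begin{tabular}{l|c}
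assumption on the convex function $f:\reals^d\to\reals$ & error\\
\hline
$\beta$-smooth & $\beta D^2e^{-T/d}/T^2$\\
$G$-Lipschitz & $GD\,e^{-T/(2d)}/\sqrt T$\\
inequality \eqref{eq:intro} & $\tr(H)D^2/T^3$\\
inequality \eqref{eq:intro} with $\lambda_i\leq\beta i^{-a}$, $a>0$ & $a^a\beta D^2/T^{2+a}$\\
$\frac1n\sum_i\phi_i(\ba_i^\top\x)$, $\|\ba_i\|\leq R$, $\phi_i$ convex and $1$-smooth & $R^2D^2/T^3$\\
$\frac1n\sum_i\phi_i(\ba_i^\top\x)$, $\|\ba_i\|\leq R$, $\phi_i$ convex and $1$-Lipschitz & $RD/T$\\
\hline
\end{tabular}
\end{center}
\caption{Upper bounds, up to absolute constants, on the error of
Algorithm~\ref{alg:main} after $O(T)$ oracle calls. The algorithm receives $T$, $D$
and the optimal value, and is the same in every row. The first two rows recover
classical rates.}
\label{table:rates}
\end{table}

{\bf Earlier work:} The closest result is that of Liu et al.\ \cite{liu}, whose
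rates improve with eigenvalue decay for quadratics and for functions with a
Lipschitz Hessian. The quasi-Newton method of Jiang and Mokhtari \cite{JM} beats
$1/T^2$ once $T$ is of order $d\log d$, also under a Lipschitz Hessian. When a
low-dimensional block of variables is known, Gladin et al.\ \cite{GAG} run an
accelerated method inside a cutting-plane method, and the two costs multiply.
Bubeck and Lee \cite{BL} combine cutting-plane centers with first order methods.
Recent work treats optimal complexity across all ambient dimensions, with far
cheaper iterations than ours \cite{alldim}, and adaptation to a low intrinsic
dimension \cite{gladin}. We are not aware of matching bounds for a general $H$, or
of the rate $\tr(H)D^2/T^3$ under \eqref{eq:intro} alone.

The parts of our method have precedents. Trading primal progress against progress
of an auxiliary center is the mechanism of accelerated level methods \cite{lan}
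and linear coupling \cite{AO}. Dilating space along a difference of gradients is
the idea of the $r$-algorithm \cite{SZ}. We count dilations with a log-determinant,
as in \cite{HAK}, and a similar choice between making progress and learning the
curvature is used for matrix games in \cite{KOS}. Our center is a regularized form
of the inscribed ellipsoid center \cite{TKE}, with the objective and constraints of
confidence-weighted learning \cite{DCP}. The lower bound combines the
coordinatewise bisection of \cite{NY} with local smoothing in the manner of
\cite{GN}.

\section{Convexity Preliminaries}

Throughout, $f:\reals^d\to\reals$ is convex and attains its minimum $\fs$. An oracle
call at $\x$ returns $f(\x)$ and a subgradient $\nabla f(\x)$. Let $H\neq0$ be
positive semidefinite and let $\delta\geq0$. We call $f$ \emph{$(H,\delta)$-smooth}
if, for all $\x,\y$ and every subgradient $\g$ at $\x$,
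\[
f(\y)\leq f(\x)+\g^\top(\y-\x)+\tfrac12\|\y-\x\|_H^2+\delta\,.
\]
The slack $\delta$ admits non-smooth functions, as in \cite{DGN}. For instance, a
$G$-Lipschitz function is $(2G^2I/\delta,\delta)$-smooth for every $\delta>0$. We
write:
\begin{itemize}
\item $\|\bv\|$ for the Euclidean norm, and $\|\bv\|_M^2=\bv^\top M\bv$;
\item $d_0$ for the distance from the starting point $\x_0$ to the nearest
minimizer, and $\nabla_0=\nabla f(\x_0)$;
\item $\lambda_1\geq\dots\geq\lambda_d$ for the eigenvalues of $H$, and
$\ln_+a=\ln\max\{a,1\}$;
\item $e_T(H)=\max_{1\leq k\leq d}\,(e^{-T}\lambda_1\cdots\lambda_k)^{1/k}$, for
integers $T\geq1$.
\end{itemize}
Up to an absolute constant, $e_T(H)$ is the least radius at which $e^T$ balls cover
the image of the unit ball under $H$ \cite{GKS}. This explains the name entropy
number, and is not used below. What we use is that $e_T(H)$ decreases with $T$, and
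that
\begin{equation}\label{eq:entropy}
\sum_{i=1}^d\ln_+\frac{\lambda_i}{e_T(H)}=T\,.
\end{equation}
Indeed, by definition the largest of the partial sums
$\sum_{i\leq k}\ln(\lambda_i/e_T(H))$ equals $T$, and the terms are non-increasing.

We also need matrix versions of two familiar facts.

\begin{lemma}\label{lem:basic}
Let $f$ be $(H,\delta)$-smooth, let $\g,\g'$ be subgradients at $\y,\y'$, and put
$\Delta=\g-\g'$. Then:
\begin{enumerate}
\item $\|\g\|^2\leq2\lambda_1(f(\y)-\fs+\delta)$;
\item $\Delta^\top M^{-1}\Delta\leq\Delta^\top(\y-\y')+2\delta$ for every positive
definite $M\succeq H$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim follows from
$\fs\leq f(\y-\g/\lambda_1)\leq f(\y)-\|\g\|^2/(2\lambda_1)+\delta$. For the second,
bound $f(\y'+\bv)$ and $f(\y-\bv)$ from both sides:
\begin{align*}
f(\y)+\g^\top(\y'+\bv-\y)&\leq f(\y')+\g'^\top\bv+\tfrac12\|\bv\|_M^2+\delta\,,\\
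f(\y')+\g'^\top(\y-\bv-\y')&\leq f(\y)-\g^\top\bv+\tfrac12\|\bv\|_M^2+\delta\,.
\end{align*}
The sum reads $2\Delta^\top\bv-\|\bv\|_M^2\leq\Delta^\top(\y-\y')+2\delta$. Take
$\bv=M^{-1}\Delta$.
\end{proof}

\section{Main Results}

Let $\ell$ be an affine minorant of $f$ with gradient $\g$, and let $W$ be a
preconditioner. The Polyak step from a point $\z$ moves to the hyperplane
$\{\ell=\fs\}$. Its length in the norm $\|\cdot\|_{W^{-1}}$ is
\[
\frac{\ell(\z)-\fs}{\|\g\|_W}\,.
\]
Our method uses this length as a test, comparing it with $\sigma=D/\sqrt T$. A long
step shows that the minimizer lies well inside the halfspace
$\{\bu:\g^\top(\bu-\z)\leq0\}$, and we record this \emph{cut}. A short step shows
that the gradient is large, and we attempt a \emph{descent}. If the attempt fails,
we have met a direction of high curvature, and we shrink $W$ along it by a
\emph{dilation}.

The point $\z$ is a center of the recorded cuts. For positive definite $S$, let
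\[
E(\z,S)=\{\z+\sigma S^{1/2}\bv:\|\bv\|\leq1\}\,,\qquad
\Phi(\z,S)=\frac12\Big(\frac{\|\z-\x_0\|^2}{\sigma^2}+\tr S-d-\ln\det S\Big)\,.
\]
The function $\Phi$ is the relative entropy of the Gaussian $N(\z,\sigma^2S)$ with
respect to $N(\x_0,\sigma^2I)$. For a polyhedron $P$ with non-empty interior, let
$\Phi(P)$ be the minimum of $\Phi(\z,S)$ subject to $E(\z,S)\subseteq P$. The minimum
is attained, because $\Phi$ has compact sublevel sets. We call $(\z,S)$
\emph{near-optimal for $P$} if $E(\z,S)\subseteq P$ and
$\Phi(\z,S)\leq\Phi(P)+\frac1{100}$. Finding such a pair is a convex program in
$(\z,S^{1/2})$, to be solved to constant accuracy, and it needs no oracle calls.

\begin{algorithm}[t!]
\caption{The Polyak test with space dilation}
\label{alg:main}
\begin{algorithmic}[1]
\STATE Input: horizon $T$, $\x_0$, radius $D$, target value $\ftil$.
\STATE Set $\sigma=D/\sqrt T$, \ $\x=\z=\x_0$, \ $W=I$, \ $\tau=1$, \ $P=\reals^d$.
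\WHILE{$f(\x)>\ftil$ and the total number of descents and dilations is less than $45T$}
\STATE $\y=(1-\tau)\x+\tau\z$, \quad $\g=\nabla f(\y)$, \quad $h=f(\x)-\ftil$, \quad
$p=f(\y)+\g^\top(\z-\y)-\ftil$
\IF{$p\leq h/2$}
\STATE \emph{Descent:} $\x\leftarrow\y$, \ $\tau\leftarrow\min\{2\tau,1\}$
\ELSIF{$p\geq\sigma\|\g\|_W$}
\STATE \emph{Cut:} $P\leftarrow P\cap\{\bu:\g^\top(\bu-\z)\leq0\}$. If $\g=0$ or $P$ has
empty interior, return {\sc fail}.
\STATE Let $(\z,S)$ be near-optimal for $P$. If $\Phi(\z,S)>17T$, return {\sc fail}.
\ELSE
\STATE $\y'=\y-2\tau\sigma\,W\g/\|\g\|_W$
\IF{$f(\y')\leq f(\y)-\tau\sigma\|\g\|_W$}
\STATE \emph{Descent:} $\x\leftarrow\y'$, \ $\tau\leftarrow\min\{2\tau,1\}$
\ELSE
\STATE \emph{Dilation:} $\Delta=\g-\nabla f(\y')$, \
$W\leftarrow W-W\Delta\Delta^\top W/(2\|\Delta\|_W^2)$, \ $\tau\leftarrow\tau/2$
\ENDIF
\ENDIF
\ENDWHILE
\STATE Return $\xbar=\x$.
\end{algorithmic}
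\end{algorithm}

All of our bounds are stated in terms of
\[
B_T(D)=\frac{D^2e_T(H)}{T^2}+D\sqrt{\frac{\delta\,e_T(H)}{T}}\,.
\]

\begin{theorem}\label{thm:upper}
(One method for all $H$ and $\delta$) Run Algorithm~\ref{alg:main} with $\ftil=\fs$
and a positive $D\geq d_0$. It makes at most $1800T$ oracle calls and returns a point
$\xbar$. For every pair $(H,\delta)$ such that $f$ is $(H,\delta)$-smooth,
\[
f(\xbar)-\fs\leq32B_T(D)\,.
\]
\end{theorem}

Table~\ref{table:rates} and the bound \eqref{eq:additive} are derived from this
theorem in Appendix~\ref{app:examples}.

\begin{theorem}\label{thm:lower}
(A matching lower bound for each $H$ and $\delta$) Fix $H$, $\delta$, $\x_0$, $D>0$ and
an integer $N\geq1$. For every deterministic method that makes fewer than $N$ oracle
calls, there is a differentiable, convex, $(H,\delta)$-smooth function with $\fs=0$ and
$d_0\leq D$ on which the output $\xbar$ satisfies
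\[
f(\xbar)-\fs\geq\tfrac1{30}B_{5N}(D)\,.
\]
\end{theorem}

Let $T(\epsilon)$ be the least $T$ with $B_T(D)\leq\epsilon$. Since
$B_{mT}\leq B_T/\sqrt m$, Theorem~\ref{thm:upper} gives error $\epsilon$ with
$O(T(\epsilon))$ calls. By Theorem~\ref{thm:lower}, every deterministic method needs at
least $T(\epsilon)/4500-1$ calls. The complexity is thus determined for every matrix,
dimension and accuracy, and knowing $(H,\delta)$ saves at most a constant factor. The
horizon need not be known either: one doubles $T$ until $f(\xbar)-\fs\leq\epsilon$.

Our last result removes one of the two inputs. We do not claim that its extra factors,
or its strongly convex rate, are optimal. Write $\mathrm{LL}(a)=\ln\ln(16+a)$.

\begin{theorem}\label{thm:adaptive}
(Fewer inputs) Let $f$ be $(H,\delta)$-smooth, with $h_0=f(\x_0)-\fs>0$. None of the
following procedures uses $H$, $\delta$ or $\alpha$.
\begin{enumerate}
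\item Given $\fs$ but no distance bound, $O(T\cdot\mathrm{LL}(d_0\|\nabla_0\|/h_0))$ calls
give error at most $128B_T(d_0)$.
\item Given $D\geq d_0$ but not $\fs$, for any integer $K\geq1$, $O(KT)$ calls give error
at most $32B_T(D)+2^{-K}D\|\nabla_0\|$.
\item Suppose that $f$ is also $\alpha$-strongly convex. Let $T_\alpha(h)$ be the least
$T$ such that $e_T(H)\leq\alpha T^2$ and $\delta e_T(H)\leq\alpha hT$. Given only $\fs$,
error $\epsilon<h_0$ is reached within
\[
O\Big(\mathrm{LL}\big(\tfrac{\lambda_1}{\alpha}(1+\tfrac\delta\epsilon)\big)
\sum_{j=0}^{\lfloor\log_2(h_0/\epsilon)\rfloor}T_\alpha(2^j\epsilon)\Big)
\]
calls.
\end{enumerate}
\end{theorem}

When $\delta=0$, the bounds $e_T(H)\leq\lambda_1$ and $e_T(H)\leq\tr(H)/T$ show that
$T_\alpha\leq\lceil\min\{(\lambda_1/\alpha)^{1/2},(\tr(H)/\alpha)^{1/3}\}\rceil$.

\subsection{Analysis: the exact case}

We bound the cuts first, and then the descents and dilations. The lemmas allow a
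general target and radius, which the adaptive case will need.

\begin{lemma}\label{lem:center}
Let $(\tilde\z,\tilde S)$ be near-optimal for $P$, let $\g\neq0$, and suppose that
$P'=P\cap\{\bu:\g^\top(\bu-\tilde\z)\leq0\}$ has non-empty interior. Then
$\Phi(P')\geq\Phi(P)+\frac1{100}$.
\end{lemma}

\begin{proof}
Let $(\z,S)$ attain $\Phi(P)$. Use the coordinates $S^{-1/2}(\bu-\z)/\sigma$, in which
$E(\z,S)$ is the unit ball. In these coordinates a general ellipsoid is
$\{\bc+M\bv:\|\bv\|\leq1\}$ with $M$ positive definite. It corresponds to the pair
$(\z+\sigma S^{1/2}\bc,\;S^{1/2}M^2S^{1/2})$, so its value of $\Phi$ exceeds $\Phi(P)$ by
\[
\eta=\bq^\top\bc+\tfrac12\bc^\top S\bc+\tfrac12\tr\big(S(M^2-I)\big)-\ln\det M\,,
\qquad \bq=S^{1/2}(\z-\x_0)/\sigma\,.
\]
Write the constraints of $P$ in these coordinates with unit normals $\ba_i$ and
right-hand sides $b_i$. The ellipsoid lies in $P$ exactly when
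$\ba_i^\top\bc+\|M\ba_i\|\leq b_i$ for all $i$.

Minimizing $\eta$ under these constraints is a convex program. It is solved by
$(0,I)$, and $(0,I/2)$ is strictly feasible. Hence there are multipliers $\mu_i\geq0$
for the constraints with $b_i=1$ such that
\begin{equation}\label{eq:kkt}
\bq=-\sum_i\mu_i\ba_i\,,\qquad S+\sum_i\mu_i\ba_i\ba_i^\top=I\,.
\end{equation}
All sums below run over these constraints.

Consider a feasible $(\bc,M)$. Put $X=M-I$ and $s_i=-\ba_i^\top\bc-\ba_i^\top X\ba_i$.
Then $s_i\geq0$, because $\|M\ba_i\|\geq\ba_i^\top M\ba_i$. By \eqref{eq:kkt},
$\bq^\top\bc=\sum_i\mu_is_i+\tr((I-S)X)$, and therefore
\[
\eta=\sum_i\mu_is_i+\tfrac12\bc^\top S\bc+\big[\tr X-\ln\det(I+X)\big]+\tfrac12\tr(SX^2)\,.
\]
All four terms are non-negative, so each is at most $\eta$.

Suppose that $\eta\leq\frac1{100}$. The function $x-\ln(1+x)$ is at least $x^2/3$ on
$(-1,\frac12]$, and at least $\frac1{12}$ for $x\geq\frac12$. Applied to the eigenvalues
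of $X$, this gives $\|X\|_F\leq\sqrt{3\eta}$, and in particular $M\succeq\frac45I$. By
\eqref{eq:kkt} we also have $\sum_i\mu_i(\ba_i^\top\bc)^2\leq\|\bc\|^2$ and
$\sum_i\mu_i(\ba_i^\top X\ba_i)^2\leq\sum_i\mu_i\|X\ba_i\|^2\leq\|X\|_F^2$. Using
Cauchy--Schwarz,
\begin{align*}
\|\bc\|^2&=\bc^\top S\bc+\sum_i\mu_i(\ba_i^\top\bc)^2\\
&\leq2\eta+\sum_i\mu_i|\ba_i^\top\bc|\,\big(s_i+|\ba_i^\top X\ba_i|\big)
\;\leq\;2\eta+\|\bc\|\big(\eta+\sqrt{3\eta}\big)\,.
\end{align*}
Thus $\|\bc\|\leq\eta+\sqrt{3\eta}+\sqrt{2\eta}<\frac13$.

The centers of two near-optimal ellipsoids are therefore less than $\frac23$ apart,
and each ellipsoid contains the ball of radius $\frac45$ about its own center. So every
near-optimal ellipsoid has $\tilde\z$ in its interior, and none is contained in $P'$.
\end{proof}

At a dilation, put $\xi=\Delta/\|\Delta\|_W$. (Inequality \eqref{eq:dil} below, which
uses only convexity, shows that $\Delta\neq0$.) The Sherman--Morrison formula turns the
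update into
\begin{equation}\label{eq:sm}
W^{-1}\leftarrow W^{-1}+\xi\xi^\top\,,\qquad\text{where }\xi^\top W\xi=1\,.
\end{equation}
Hence $W$ stays positive definite and decreases in the semidefinite order, and each
dilation halves its determinant.

\begin{lemma}\label{lem:cuts}
On any input, Algorithm~\ref{alg:main} stops after at most $1800T$ oracle calls. If some
$\bu$ satisfies $\|\bu-\x_0\|\leq D$ and $f(\bu)\leq\ftil$, it does not return {\sc fail}.
\end{lemma}

\begin{proof}
Initially $\Phi(P)=0$, attained by $(\x_0,I)$. After $m$ cuts without failure,
Lemma~\ref{lem:center} gives $m/100\leq\Phi(P)\leq17T$. So there are at most $1700T+1$
cuts, with one call each. The other rounds use at most $90T$ calls, and one call is
made at $\x_0$.

Now let $\bu$ be as in the statement. At a cut we have $p>h/2>0$, and convexity gives
\[
\g^\top(\bu-\z)\leq f(\bu)-f(\y)-\g^\top(\z-\y)\leq-p\leq-\sigma\|\g\|_W\,.
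\]
So $\g\neq0$, and the new halfspace contains $E(\bu,W)$. Since $W$ only decreases,
$E(\bu,W)\subseteq P$ at all times. Finally, $W\preceq I$ and $\det W\geq2^{-45T}$, so
\[
\Phi(P)\leq\Phi(\bu,W)\leq\tfrac12(T+45T\ln2)<17T-\tfrac1{100}\,.\qedhere
\]
\end{proof}

Smoothness has played no part so far. It enters through the number of dilations.

\begin{lemma}\label{lem:main}
Let $f$ be $(H,\delta)$-smooth, and assume that
$f(\x_0)-\min\{\ftil,\fs\}\leq D\|\nabla_0\|$. If Algorithm~\ref{alg:main} returns a point
$\xbar$, then $f(\xbar)-\ftil\leq32B_T(D)$.
\end{lemma}

\begin{proof}
Let $\lambda=e_T(H)$ and $\epsilon=32B_T(D)$. The linearization of $f$ at $\y$ is at most
$\ftil+h$ at $\x$, and equals $\ftil+p$ at $\z$. Hence $f(\y)-\ftil\leq(1-\tau)h+\tau p$.
The first kind of descent has $p\leq h/2$, and the second kind goes at least
$\tau\sigma\|\g\|_W>\tau p$ below $f(\y)$. In both cases the new gap $h'$ satisfies
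\begin{equation}\label{eq:descent}
h'\leq(1-\tau/2)\,h\,.
\end{equation}

Suppose that the lemma is false. Then $h>\epsilon$ throughout the run, including at its
end, and exactly $45T$ descents and dilations are made. Let $\theta$ be the largest power
of two that is at most $\min\{1,h/(T\epsilon)\}$. It never increases and stays above
$1/(2T)$. Note that $\tau$ is also a power of two. We count four kinds of rounds.

\begin{enumerate}
\item \emph{At most $3T$ dilations have $\tau\leq\theta$.}
At any dilation, convexity and the failed test give
$\nabla f(\y')^\top(\y-\y')\leq f(\y)-f(\y')<\tau\sigma\|\g\|_W$. On the other hand,
$\g^\top(\y-\y')=2\tau\sigma\|\g\|_W$. Subtracting and using Cauchy--Schwarz,
\begin{equation}\label{eq:dil}
\tau\sigma\|\g\|_W<\Delta^\top(\y-\y')\leq2\tau\sigma\|\Delta\|_W\,.
\end{equation}
Since $\sigma\|\g\|_W>p>h/2$, it follows that $\|\Delta\|_W>h/(4\sigma)$.

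Let $Q$ have the eigenvectors of $H$ and the eigenvalues $\max\{\lambda_i/\lambda,1\}$.
Then $Q\succeq I$ and $\lambda Q\succeq H$, and $\ln\det Q=T$ by \eqref{eq:entropy}. Apply
Lemma~\ref{lem:basic} with $M=\lambda Q$. If $\tau\leq\theta\leq h/(T\epsilon)$, we get
\[
\xi^\top Q^{-1}\xi
\leq\lambda\Big(\frac{2\tau\sigma}{\|\Delta\|_W}+\frac{2\delta}{\|\Delta\|_W^2}\Big)
\leq\frac{8\lambda\tau\sigma^2}{h}+\frac{32\lambda\delta\sigma^2}{h^2}
\leq\frac{8\lambda D^2}{T^2\epsilon}+\frac{32\lambda\delta D^2}{T\epsilon^2}\leq\frac14\,.
\]
For the last step, let $a$ and $1-a$ be the shares of the two terms in $B_T(D)$. The
sum then equals $a/4+(1-a)^2/32$.

Let $\xi_1,\dots,\xi_n$ be the vectors of the dilations with $\tau\leq\theta$, and put
$A_j=I+\sum_{i\leq j}\xi_i\xi_i^\top$. By \eqref{eq:sm}, $A_{j-1}\preceq W^{-1}$ just before
$\xi_j$ is added. Thus $\xi_j^\top A_{j-1}^{-1}\xi_j\geq1$, and
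$\det A_j\geq2\det A_{j-1}$. Applying $\ln x\leq x-1$ to the eigenvalues of $Q^{-1}A_n$,
\[
n\ln2\leq\ln\det A_n\leq\ln\det Q+\tr(Q^{-1}A_n)-d\leq T+\frac n4\,.
\]
Hence $n\leq3T$.

\item \emph{At most $12T$ descents have $\tau\geq\theta$.}
By Lemma~\ref{lem:basic} and the hypothesis,
$\|\nabla_0\|^2\leq2\lambda_1(D\|\nabla_0\|+\delta)$. So
$\|\nabla_0\|\leq2\lambda_1D+\sqrt{2\lambda_1\delta}$. Since $\lambda_1\leq e^T\lambda$, the
initial value of $h$ is at most
\[
D\|\nabla_0\|\leq2T^2e^TB_T(D)\leq e^{2T}\epsilon\,.
\]
The increasing function $\psi(h)=\ln h-T\epsilon/h$ can therefore fall by at most $3T$
during the run. By \eqref{eq:descent}, a descent lowers it by at least
$\frac\tau2(1+T\epsilon/h)$. This is at least $\frac14$ when
$\tau\geq\theta>\frac12\min\{1,h/(T\epsilon)\}$.

\item \emph{At most $13T$ dilations have $\tau>\theta$.}
Each of them lowers the non-negative integer $m=\log_2\max\{1,\tau/\theta\}$ by one. In a
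descent, think of $\tau$ as being updated before $\theta$. The update of $\tau$ raises $m$ by
at most one if $\tau\geq\theta$, and leaves it at zero otherwise. The initial value of $m$
and all decreases of $\theta$ together contribute at most $\log_2(2T)\leq T$.

\item \emph{At most $16T$ descents have $\tau<\theta$.}
Each of them doubles $\tau$. Now $\tau$ starts at $1$, never exceeds $1$, and decreases only
when a dilation halves it. By the first and third counts there are at most $16T$
dilations.
\end{enumerate}
The four counts add up to $44T<45T$, a contradiction.
\end{proof}

\begin{proof}
(of Theorem~\ref{thm:upper}) Apply Lemma~\ref{lem:cuts} with $\bu$ the minimizer nearest
to $\x_0$. It bounds the number of calls and shows that a point is returned. Convexity
gives $f(\x_0)-\fs\leq d_0\|\nabla_0\|$, so Lemma~\ref{lem:main} applies.
\end{proof}

\subsection{Analysis: the lower bound}

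The adversary plays a bisection game along each large eigenvector of $H$, with about
$\ln(\lambda_i/\lambda)$ rounds along the $i$-th. A query advances only one of these games,
and \eqref{eq:entropy} counts the rounds.

\begin{proof}
(of Theorem~\ref{thm:lower}) Choose orthonormal coordinates in which $\x_0=0$ and $H$ is
diagonal. Put
\[
\lambda=e_{5N}(H)\,,\qquad\epsilon=\frac{B_{5N}(D)}{30}\,,\qquad\mu=\frac\epsilon N\,,\qquad
R=\frac{2D}{3\sqrt N}\,.
\]
By \eqref{eq:entropy} there are integers $0\leq n_i\leq\lceil\frac15\ln_+(\lambda_i/\lambda)\rceil$
whose sum is $N$. Since $144<e^5$,
\begin{equation}\label{eq:ni}
144^{n_i}\leq144\,\lambda_i/\lambda\qquad\text{whenever }n_i\geq1\,.
\end{equation}
We treat the output as a further query, repeated if necessary, so that there are exactly
$N$ queries $\y_1,\dots,\y_N$.

{\bf The construction.} For $1\leq j\leq n_i$, let $r_{ij}=3^{j-n_i}R$ and
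$s_{ij}=12^j\epsilon/r_{ij}$, so that $s_{i,j-1}=s_{ij}/4$ for $j\geq2$. Coordinate $i$
carries a counter, initially $n_i$, and a center $c_i$, initially $0$. While its counter
$j$ is positive, the coordinate is called \emph{live} and has the envelope
\[
\varphi_i(\x)=s_{ij}\,|x_i-c_i|+12^j\epsilon/3\,.
\]
On query $\y_t$, select a live coordinate $i$ with the largest $\varphi_i(\y_t)$, and let
$j$ be its counter. Choose $\varsigma\in\{\pm1\}$ with $\varsigma((\y_t)_i-c_i)\geq0$, and
define
\[
\ell_t(\x)=\varsigma s_{ij}(x_i-c_i)+12^j\epsilon/3-t\mu\,.
\]
Then replace $c_i$ by $c_i-\varsigma r_{ij}$ and lower the counter by one. Let
$\ell_0\equiv-2\epsilon$. Answer the query with the value and gradient of
\[
f_t(\x)=2\epsilon+\frac\mu2+\max_{w}\Big\{\sum_{m=0}^tw_m\ell_m(\x)-\frac\mu2\|w\|^2\Big\}\,,
\]
where $w$ ranges over probability vectors. The final function is $f=f_N$.

Each $f_t$ is convex and differentiable, with gradient $\sum_mw_m\nabla\ell_m$ at the
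unique maximizer $w$. This maximizer has the form $w_m=\max\{\ell_m(\x)-\nu,0\}/\mu$ for
some $\nu$. As no weight exceeds $1$, we have $\nu\geq\max_m\ell_m(\x)-\mu$. Hence
\begin{equation}\label{eq:local}
\text{a piece that lies at least $\mu$ below another piece at $\x$ has weight zero at $\x$.}
\end{equation}

{\bf The answers are consistent with $f$.} When a counter drops from $j$ to $j-1\geq1$, the
envelope decreases pointwise. Indeed, in terms of the old center $c_i$, the new envelope
is at most
\[
\frac{s_{ij}}4\big(|x_i-c_i|+r_{ij}\big)+\frac{12^j\epsilon}{36}
\leq s_{ij}|x_i-c_i|+12^j\epsilon\Big(\frac14+\frac1{36}\Big)\,,
\]
and $\frac14+\frac1{36}<\frac13$. So for $m>t$, the function $\ell_m+m\mu$ lies below the
envelope that its coordinate had when $\y_t$ arrived. The largest of those envelopes at
$\y_t$ equals $\ell_t(\y_t)+t\mu$. Therefore $\ell_m(\y_t)\leq\ell_t(\y_t)-\mu$. By
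\eqref{eq:local}, $f$ and $f_t$ have the same value and gradient at $\y_t$.

{\bf Every query has error at least $\epsilon$.} Let $\bu$ be the vector of final centers.
It has at most $N$ non-zero coordinates, each of size at most $3R/2$, so $\|\bu\|\leq D$.
Suppose that $\ell_t$ was created in coordinate $i$ with counter $j$. The center then moved
by $-\varsigma r_{ij}$, and all its later moves add up to at most $r_{ij}/2$. Thus
\[
\ell_t(\bu)\leq-\frac{12^j\epsilon}2+\frac{12^j\epsilon}3-t\mu\leq-2\epsilon-\mu\,.
\]
By \eqref{eq:local}, all the weight at $\bu$ is on $\ell_0$. So $\nabla f(\bu)=0$ and
$\fs=f(\bu)=0$. On the other hand, $\ell_t(\y_t)\geq-t\mu\geq-\epsilon$, and so
$f(\y_t)\geq2\epsilon+\ell_t(\y_t)\geq\epsilon$.

{\bf The function is $(H,\delta)$-smooth.} Let $\g_t=\nabla\ell_t$. The matrix
$\sum_t\g_t\g_t^\top$ is diagonal. If $n_i\geq1$, its $i$-th entry is
$\sum_js_{ij}^2\leq\frac{16}{15}144^{n_i}\epsilon^2/R^2$, and otherwise the entry is zero.
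By \eqref{eq:ni},
\[
\sum_t\g_t\g_t^\top\preceq\kappa H\,,\qquad\text{where }\kappa=\frac{346N\epsilon^2}{\lambda D^2}\,.
\]
Let $b=f(\x+\bv)-f(\x)-\nabla f(\x)^\top\bv$. We bound $b$ in two ways. The maximum that
defines $f$ is a $\frac1\mu$-smooth function of $(\ell_0,\dots,\ell_N)$, being the conjugate
of a $\mu$-strongly convex function. This gives
\[
b\leq\frac1{2\mu}\sum_t(\g_t^\top\bv)^2\leq\frac\kappa{2\mu}\|\bv\|_H^2\,.
\]
Also, every gradient of $f$ is a convex combination of the $\g_t$, which gives
\[
b\leq2\max_t|\g_t^\top\bv|\leq2\sqrt\kappa\,\|\bv\|_H\leq\tfrac12\|\bv\|_H^2+2\kappa\,.
\]
One of the two terms of $B_{5N}(D)$ is at least $15\epsilon$. If it is the first, then
$\epsilon\leq\lambda D^2/(375N^2)$, so $\kappa\leq\mu$ and the first bound suffices. If it is
the second, then $\epsilon^2\leq\delta\lambda D^2/(1125N)$, so $2\kappa\leq\delta$ and the
second bound suffices.
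\end{proof}

\subsection{Analysis: the adaptive case}

By Lemmas~\ref{lem:cuts} and~\ref{lem:main}, a run either nearly reaches its target or
proves that no point within distance $D$ reaches it. This lets us search for the missing
input. The search over targets follows Hazan and Kakade \cite{HK}, and the search over
radii follows Carmon and Hinder \cite{CH}.

\begin{proof}
(of Theorem~\ref{thm:adaptive})
\begin{enumerate}
\item Let $r=h_0/\|\nabla_0\|$ be the length of the first Polyak step, so that $r\leq d_0$.
For an integer $j\geq0$, let \emph{run $j$} be Algorithm~\ref{alg:main} with $\ftil=\fs$ and
$D=2^jr$. The hypothesis of Lemma~\ref{lem:main} holds for every run, and run $j$ can fail
only if $2^jr<d_0$.

Try $j=0,1,2,4,8,\dots$ until a run returns a point. If this is not run $0$, bisect between
the last failing index and the successful one, keeping a failing lower end and a
successful upper end. After $O(\mathrm{LL}(d_0/r))$ runs we hold a successful run $j$ such
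that either $j=0$ or run $j-1$ failed. In both cases $2^jr\leq2d_0$. By
Lemma~\ref{lem:main}, the error is at most $32B_T(2d_0)\leq128B_T(d_0)$.

\item Start with the interval $[a,b]=[f(\x_0)-D\|\nabla_0\|,\,f(\x_0)]$. We maintain that
$a\leq\fs$ and that we hold a point of value at most $b+32B_T(D)$. Run
Algorithm~\ref{alg:main} from $\x_0$ with $\ftil=(a+b)/2$. If it fails, then $\fs>\ftil$ by
Lemma~\ref{lem:cuts}, and we set $a=\ftil$. Otherwise Lemma~\ref{lem:main} allows us to set
$b=\ftil$. After $K$ runs, $b\leq\fs+2^{-K}D\|\nabla_0\|$.

\item Proceed in stages, starting with $T=1$. A stage applies the procedure of part 1 from
the current point. If the gap is at least halved, move to the new point. Otherwise keep
the old point and double $T$.

Consider a stage that starts with gap $h>\epsilon$. Its distance to the minimizer is at most
$\sqrt{2h/\alpha}$. With Lemma~\ref{lem:basic}, this bounds the argument of $\mathrm{LL}$ in
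part 1 by $2\sqrt{(\lambda_1/\alpha)(1+\delta/\epsilon)}$. Let $C=2^{20}$. If
$T\geq CT_\alpha(h)$, then $e_T(H)\leq e_{T_\alpha(h)}(H)$, and the stage ends with error at
most
\[
128\Big(\frac{2h\,e_T(H)}{\alpha T^2}+\sqrt{\frac{2h\delta\,e_T(H)}{\alpha T}}\Big)
\leq128h\Big(\frac2{C^2}+\sqrt{\frac2C}\Big)\leq\frac h2\,.
\]
As $T_\alpha$ is non-increasing in $h$, every such stage has $T\leq2CT_\alpha(h)$. At most one
successful stage starts with a gap in $[2^j\epsilon,2^{j+1}\epsilon)$. The horizons of the
unsuccessful stages form a geometric sequence, whose sum is $O(T_\alpha(\epsilon))$. Adding
up the stages gives the bound.\qedhere
\end{enumerate}
\end{proof}

\begin{thebibliography}{99}

\bibitem{AO} Z.~Allen-Zhu and L.~Orecchia. Linear coupling: an ultimate unification of
gradient and mirror descent. In \emph{ITCS}, 2017.

\bibitem{AL} O.~Axelsson and G.~Lindskog. On the rate of convergence of the preconditioned
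conjugate gradient method. \emph{Numerische Mathematik}, 48, 1986.

\bibitem{BL} S.~Bubeck and Y.~T. Lee. Black-box optimization with a politician. In
\emph{ICML}, 2016.

\bibitem{CH} Y.~Carmon and O.~Hinder. Making SGD parameter-free. In \emph{COLT}, 2022.

\bibitem{DGN} O.~Devolder, F.~Glineur, and Y.~Nesterov. First-order methods of smooth convex
optimization with inexact oracle. \emph{Mathematical Programming}, 146, 2014.

\bibitem{DCP} M.~Dredze, K.~Crammer, and F.~Pereira. Confidence-weighted linear
classification. In \emph{ICML}, 2008.

\bibitem{gladin} E.~Gladin. Dimension-adaptive accuracy certificates for convex
optimization. arXiv:2610.11448, 2026.

\bibitem{GAG} E.~Gladin, M.~Alkousa, and A.~Gasnikov. Solving convex min-min problems with
smoothness and strong convexity in one group of variables and low dimension in the other.
\emph{Automation and Remote Control}, 82, 2021.

\bibitem{GKS} Y.~Gordon, H.~K\"onig, and C.~Sch\"utt. Geometric and probabilistic estimates
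for entropy and approximation numbers of operators. \emph{Journal of Approximation Theory},
49, 1987.

\bibitem{GN} C.~Guzm\'an and A.~Nemirovski. On lower complexity bounds for large-scale smooth
convex optimization. \emph{Journal of Complexity}, 31, 2015.

\bibitem{HAK} E.~Hazan, A.~Agarwal, and S.~Kale. Logarithmic regret algorithms for online
convex optimization. \emph{Machine Learning}, 69, 2007.

\bibitem{HK} E.~Hazan and S.~M. Kakade. Revisiting the Polyak step size. arXiv:1905.00313,
2019.

\bibitem{JM} R.~Jiang and A.~Mokhtari. Accelerated quasi-Newton proximal extragradient:
faster rate for smooth convex optimization. In \emph{NeurIPS}, 2023.

\bibitem{KOS} I.~Karmarkar, L.~O'Carroll, and A.~Sidford. Solving zero-sum games with fewer
matrix-vector products. In \emph{FOCS}, 2025.

\bibitem{lan} G.~Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth
convex optimization. \emph{Mathematical Programming}, 149, 2015.

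\bibitem{liu} Y.~Liu, H.~Zhao, Y.~Xu, P.~Yue, and C.~Fang. Accelerated gradient algorithms
with adaptive subspace search for instance-faster optimization. arXiv preprint, 2023.

\bibitem{NY} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in
Optimization}. Wiley, 1983.

\bibitem{nesterov83} Y.~Nesterov. A method of solving a convex programming problem with
convergence rate $O(1/k^2)$. \emph{Soviet Mathematics Doklady}, 27, 1983.

\bibitem{nesterov15} Y.~Nesterov. Universal gradient methods for convex optimization
problems. \emph{Mathematical Programming}, 152, 2015.

\bibitem{alldim} \emph{Optimal oracle complexity across all dimensions with quadratic work
per iteration}. arXiv:2612.37288, 2026.

\bibitem{polyak} B.~T. Polyak. \emph{Introduction to Optimization}. Optimization Software,
1987.

\bibitem{SZ} N.~Z. Shor and N.~G. Zhurbenko. A minimization method using the operation of
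extension of the space in the direction of the difference of two successive gradients.
\emph{Cybernetics}, 7, 1971.

\bibitem{TKE} S.~P. Tarasov, L.~G. Khachiyan, and I.~I. Erlikh. The method of inscribed
ellipsoids. \emph{Soviet Mathematics Doklady}, 37, 1988.

\end{thebibliography}

\appendix

\section{Elementary properties of entropy numbers}\label{app:examples}

\begin{lemma}\label{lem:examples}
The following hold.
\begin{enumerate}
\item $e_T(\beta I)=\beta e^{-T/d}$.
\item $e_T(H)\leq\tr(H)/T$.
\item If $\lambda_i\leq\beta i^{-a}$ for all $i$, with $a>0$, then $e_T(H)\leq\beta(a/T)^a$.
\item If $|f(\y)-f(\x)|\leq\|\y-\x\|_C$ for all $\x,\y$, with $C\neq0$ positive semidefinite,
then $f$ is $(2C/\delta,\delta)$-smooth for every $\delta>0$. For these pairs, $B_T(D)$ tends
to $D\sqrt{2e_T(C)/T}$ as $\delta\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf Claim 1:} The maximum in the definition is attained at $k=d$.

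{\bf Claim 2:} By the arithmetic-geometric mean inequality,
$(\lambda_1\cdots\lambda_k)^{1/k}\leq\tr(H)/k$. Also $(T/k)e^{-T/k}\leq1$.

{\bf Claim 3:} Since $k!\geq(k/e)^k$, we have $(\lambda_1\cdots\lambda_k)^{1/k}\leq\beta(e/k)^a$.
Over real $k>0$, the function $(e/k)^ae^{-T/k}$ is largest at $k=T/a$, where it equals
$(a/T)^a$.

{\bf Claim 4:} Every subgradient satisfies $|\g^\top\bv|\leq\|\bv\|_C$. Hence
\[
f(\x+\bv)-f(\x)-\g^\top\bv\leq2\|\bv\|_C\leq\|\bv\|_C^2/\delta+\delta\,.
\]
The limit follows from $e_T(2C/\delta)=2e_T(C)/\delta$.
\end{proof}

Theorem~\ref{thm:upper} holds for all admissible pairs at once, so we may pass to the limit
in Claim 4. The first four rows of Table~\ref{table:rates} are now immediate, with $C=G^2I$
in the second. For the last two rows, let $C=\frac1n\sum_i\ba_i\ba_i^\top$, whose trace is at
most $R^2$. With $1$-smooth losses, $f$ is $(C,0)$-smooth. With $1$-Lipschitz losses,
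$|f(\x+\bv)-f(\x)|\leq\frac1n\sum_i|\ba_i^\top\bv|\leq\|\bv\|_C$. Claims 2 and 4 give the two
rates.

It remains to prove \eqref{eq:additive}. Let $\Pi$ be the orthogonal projection onto the
$k\geq1$ directions on which the Lipschitz summand depends. By Claim 4, $f$ is
$(H,\delta)$-smooth with $H=\beta I+2G^2\Pi/\delta$. Take $\delta=\epsilon/T$ and
$\lambda=\epsilon T^2/D^2$, where
\[
T\geq\max\Big\{k\ln\big(1+2G^2D^2/\epsilon^2\big),\ \sqrt{\beta D^2/\epsilon}\Big\}\,.
\]
Then $\beta\leq\lambda$, and
$\sum_i\ln_+(\lambda_i/\lambda)\leq k\ln\big(1+2G^2D^2/(T\epsilon^2)\big)\leq T$. Hence
$e_T(H)\leq\lambda$ and $B_T(D)\leq2\epsilon$. Replacing $\epsilon$ by $\epsilon/64$ gives
\eqref{eq:additive}.

\end{document}
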